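# A Short Proof of the Overlap Gap in the Square Wave Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Square Wave Perceptron (SWP) is a binary perceptron whose activation changes sign at every multiple of $\delta$. Benedetti et al. found that, as $\delta\to0$, its $m$-overlap gap threshold is at most $1/m$ in both the storage and the teacher-student settings. A gap therefore opens at arbitrarily small constraint density.

We give an elementary proof. The fields of three solutions must lie in a common half of the circle $\mathbb R/2\delta\mathbb Z$. This condition involves only the differences of the solutions, and nearby solutions have few possible differences. One union bound then gives a gap above density $8\delta^2\log(2e/\delta^2)$, for every $m\ge3$ and all labels at once. This improves $1/m$ to $0$. The bound $1/2$ for $m=2$ follows from a count of pairs and the Cauchy–Schwarz inequality.

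The same estimates show that the capacity tends to one and that the recovery threshold of message passing diverges.

## 1. Introduction

A binary perceptron with activation $\varphi$ and weights $\boldsymbol w\in\{\pm1\}^N$ labels a pattern by applying $\varphi$ to its normalized scalar product with $\boldsymbol w$. Given independent standard Gaussian patterns $\boldsymbol x^1,\dots,\boldsymbol x^P\in\mathbb R^N$ and labels $\boldsymbol y\in\{\pm1\}^P$, we call $\boldsymbol w$ a *solution* if

$$
y^\mu=\varphi\big(u^\mu(\boldsymbol w)\big)\quad\text{for all }\mu\in[P],\qquad\text{where } u^\mu(\boldsymbol w)=\frac{\boldsymbol w\cdot\boldsymbol x^\mu}{\sqrt N}. \tag{1}
$$

The $u^\mu(\boldsymbol w)$ are the *fields* of $\boldsymbol w$. We let $N\to\infty$ with $P/N\to\alpha$, and consider two ways of producing the labels:

- in the *storage* setting, $\boldsymbol y$ is uniform and independent of the patterns;
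- in the *teacher-student* setting, $y^\mu=\varphi(u^\mu(\boldsymbol w^*))$, where the teacher $\boldsymbol w^*$ is uniform on $\{\pm1\}^N$ and independent of the patterns.

Known efficient algorithms for such problems often fail well before solutions disappear. A geometric explanation is offered by the overlap gap property (OGP), which forbids groups of solutions at certain mutual distances [1]. Gamarnik, Kızıldağ, Perkins and Xu [2] established it for the symmetric binary perceptron. Benedetti et al. [3] introduced the SWP, with activation

$$
\varphi(t)=\varphi_\delta(t)=-\operatorname{sgn}\sin(\pi t/\delta). \tag{2}
$$

Their main result is that, in both settings, the OGP threshold for groups of $m$ solutions ("clones") is at most $1/m$ in the limit $\delta\to0$. They obtain it from a saddle-point evaluation of the expected number of such groups. In the teacher-student setting they also have to classify the zero modes of the covariance matrix of the teacher and the clones. Small densities are then reached by sending $m\to\infty$.

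Later work applies the first moment of groups to collisions, both in the SWP [4] and, rigorously, for a randomized non-periodic activation [5]. For the symmetric perceptron, a replica computation of Malatesta and Perrupato [6] predicts that first-moment thresholds need not be tight.

In this paper we count differences of solutions instead of groups of solutions. This removes the factor $2^N$ that accounts for the position of a group, which is the origin of the term $1/m$. It also removes the labels, and with them the teacher. Three clones are then enough at any density, and no saddle point or zero-mode analysis is needed.

The ingredients are classical, and we prove them where they are used. Subtracting two solutions is a familiar way to show that solutions are isolated in number partitioning (see e.g. [7]). The probability that random points lie in a semicircle is a case of Wendel's formula [8]. The near-uniformity of a wrapped Gaussian is the one-dimensional smoothing estimate of [9], and the underlying Fourier series is also used in [3].

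Section 2 states the theorem and two estimates. Sections 3.2 and 4.1 prove the theorem. Two companion findings of [3], which play no role in that proof, are treated in Section 4.2 (recovery of the teacher) and Appendix A (capacity).

## 2. The Overlap Gap Property

The *overlap* of $\boldsymbol w$ and $\boldsymbol w'$ is $\boldsymbol w\cdot\boldsymbol w'/N$. Following [3], the *$m$-OGP* holds at density $\alpha$ if there is an interval $(q_1,q_2)$, independent of $N$, such that with probability tending to one no $m$ solutions have all their pairwise overlaps in it. We require $0<q_1<q_2<1$, to exclude intervals that are empty for trivial reasons. The threshold $\alpha_{\rm OGP}(m,\delta)$ is the infimum of the densities above which the $m$-OGP always holds. It is non-increasing in $m$.

**Theorem 1.** *In both the storage and the teacher-student settings:*

*(a) For every $m\ge3$ and $0<\delta<1/\sqrt2$,*
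$$
\alpha_{\rm OGP}(m,\delta)\le 8\delta^2\log\frac{2e}{\delta^2}.
$$

*(b) As $\delta\to0$,*
$$
\alpha_{\rm OGP}(2,\delta)\le\frac12+\Big(\frac{4}{\pi^2\log 2}+o(1)\Big)\,\delta^2\log^2\frac1\delta .
$$

*In particular, $\limsup_{\delta\to0}\alpha_{\rm OGP}(m,\delta)\le1/m$ for every $m\ge2$, and every $\alpha>0$ has an overlap gap once $\delta$ is small enough.*

For comparison, the small-$\delta$ expansion in [3] gives $1/m$ plus a correction of order $\delta^2\log^2(1/\delta)$. Part (b) matches it for $m=2$. Part (a) shows that for $m\ge3$ the first-moment value $1/m$ is not the true threshold. Like the main result of [3], the theorem concerns clones in a single instance.

### 2.1. Fields on the Circle

Fix $0<\varepsilon<1/2$. We call a group of vertices of $\{\pm1\}^N$ *forbidden* if all its pairwise overlaps lie in $(1-2\varepsilon,\,1-\varepsilon)$. Put

$$
h=\varepsilon\log\frac{2e}{\varepsilon},\qquad \lambda=1+2\sum_{n\ge1}e^{-\pi^2n^2\varepsilon/(2\delta^2)}.
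$$

**There are few differences.** Let $D$ be the set of vectors in $\{0,\pm2\}^N$ with at most $\varepsilon N$ nonzero entries. If two vertices have overlap above $1-2\varepsilon$, their difference lies in $D$. Since
$$
|D|\,(\varepsilon/2)^{\varepsilon N}\le\sum_{k=0}^N\binom Nk2^k(\varepsilon/2)^k=(1+\varepsilon)^N\le e^{\varepsilon N},
$$
we have

$$
|D|\le e^{hN}. \tag{3}
$$

**Wide Gaussians are almost uniform.** We regard fields as points of the circle $\mathbb R/2\delta\mathbb Z$, where $\{\varphi=1\}$ and $\{\varphi=-1\}$ are semicircles. Almost surely no vertex has a field at one of their endpoints. Densities on the circle are taken relative to the uniform probability measure.

The Fourier coefficients of a variable $\mathcal N(v,\sigma^2)$ reduced modulo $2\delta$ are values of the Gaussian characteristic function. Its density is therefore

$$
g(t)=1+2\sum_{n\ge1}e^{-\pi^2n^2\sigma^2/(2\delta^2)}\cos\frac{\pi n(t-v)}{\delta},
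\qquad\text{so that}\quad g\le\lambda\ \text{ if }\ \sigma^2\ge\varepsilon. \tag{4}
$$

## 3. The Storage Problem

### 3.1. Satisfiability Threshold

A gap is of interest only where solutions exist. The expected number of solutions is $2^{N-P}$, so with high probability there are none for $\alpha>1$. As found in [3], this bound becomes tight for small $\delta$.

**Proposition 2.** *Fix $\alpha<1$. For every sufficiently small $\delta>0$, the storage problem has a solution with probability tending to one.*

The proof is in Appendix A.

### 3.2. Overlap Gap

#### 3.2.1. Three or More Clones

To prove Theorem 1(a) it suffices to take $m=3$. Let $\boldsymbol w_1,\boldsymbol w_2,\boldsymbol w_3$ be a forbidden triple, and set $\boldsymbol d=\boldsymbol w_2-\boldsymbol w_1$ and $\boldsymbol d'=\boldsymbol w_3-\boldsymbol w_1$. If all three are solutions, their fields on each pattern lie in one semicircle. Rotating the circle by $-u^\mu(\boldsymbol w_1)$ shows that

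$$
0,\quad u^\mu(\boldsymbol d),\quad u^\mu(\boldsymbol d')\quad\text{lie in a common semicircle, for every }\mu\in[P]. \tag{5}
$$

This event depends on the triple only through $(\boldsymbol d,\boldsymbol d')\in D^2$. We bound its probability.

The triangle with vertices $\boldsymbol w_a/\sqrt N$ has squared side lengths in $(2\varepsilon,4\varepsilon)$, so it is acute. The foot of its altitude from the third vertex thus lies on the opposite side, within $\sqrt\varepsilon$ of an endpoint. By Pythagoras, the squared altitude is at least $2\varepsilon-\varepsilon=\varepsilon$.

The variance of $u^\mu(\boldsymbol d)$ is the squared base of this triangle. The conditional variance of $u^\mu(\boldsymbol d')$ given $u^\mu(\boldsymbol d)$ is the squared altitude. Both are at least $\varepsilon$, so two applications of (4) show that the joint density of these fields modulo $2\delta$ is at most $\lambda^2$.

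The point $0$ and two independent uniform points lie in a common semicircle with probability at most $3/4$. Indeed, one of the three points must have the other two in the semicircle that follows it clockwise, and each of these three events has probability $1/4$. The patterns are independent, so (5) has probability at most $(3\lambda^2/4)^P$. A union bound over $(\boldsymbol d,\boldsymbol d')$, with (3), gives

$$
\Pr\big[\text{for some }\boldsymbol y\text{ there is a forbidden triple of solutions}\big]\le e^{2hN}\Big(\frac{3\lambda^2}{4}\Big)^{P}. \tag{6}
$$

Take $\varepsilon=\delta^2$. Then $\lambda<1.015$, so $3\lambda^2/4<0.773<e^{-1/4}$. The bound (6) is exponentially small whenever $\alpha>8h=8\delta^2\log(2e/\delta^2)$. Since it covers all labels at once, Theorem 1(a) follows in both settings. ∎

#### 3.2.2. Two Clones

Let $F(\boldsymbol w)=(\varphi(u^\mu(\boldsymbol w)))_{\mu\in[P]}$ be the label vector produced by $\boldsymbol w$. Suppose $\boldsymbol w,\boldsymbol w'$ have overlap $p$ with $|p|\le1-\varepsilon$. Given $u^\mu(\boldsymbol w)$, the field $u^\mu(\boldsymbol w')$ has variance $1-p^2\ge\varepsilon$. By (4),

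$$
\Pr[F(\boldsymbol w)=F(\boldsymbol w')]\le(\lambda/2)^P. \tag{7}
$$

Let $B\subseteq\{\pm1\}^P$ be the set of label vectors that admit a forbidden pair of solutions. It depends only on the patterns. Its size is at most the number of forbidden pairs with $F(\boldsymbol w)=F(\boldsymbol w')$. There are at most $2^N|D|$ forbidden pairs, so

$$
\mathbb E|B|\le2^Ne^{hN}(\lambda/2)^P. \tag{8}
$$

In the storage setting, $\Pr[\boldsymbol y\in B]=2^{-P}\,\mathbb E|B|\le 2^Ne^{hN}(\lambda/2)^{2P}$. This tends to zero if $\lambda<2$ and

$$
\alpha>\frac{\log2+h}{2\log(2/\lambda)}. \tag{9}
$$

Take $\varepsilon=(4/\pi^2)\,\delta^2\log(1/\delta)$. As $\delta\to0$,
$$
\lambda=1+O(\delta^2),\qquad h=\big(8/\pi^2+o(1)\big)\,\delta^2\log^2(1/\delta).
$$
Substituting in (9) proves Theorem 1(b) for the storage problem. ∎

## 4. The Teacher-Student Problem

Given the patterns, the labels now have law $\nu(\boldsymbol y)=2^{-N}|F^{-1}(\boldsymbol y)|$. The label vectors with fewer than $2^{N-P}/N$ solutions have total mass at most $1/N$. For $\alpha<1$ there are therefore exponentially many solutions with high probability.

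### 4.1. Overlap Gap

Only $m=2$ remains. We keep the value of $\varepsilon$ from Section 3.2.2 and show that $\nu$ is too spread out to give weight to the small set $B$. This is the collision-probability argument of the leftover hash lemma [10]. By Cauchy–Schwarz,

$$
\Pr[\boldsymbol y\in B]^2=\Big(\mathbb E\sum_{\boldsymbol y\in B}\nu(\boldsymbol y)\Big)^2\le\mathbb E|B|\cdot\mathbb E\sum_{\boldsymbol y}\nu(\boldsymbol y)^2 .
$$

The last factor is the probability that two independent uniform vertices satisfy $F(\boldsymbol w)=F(\boldsymbol w')$. Unless $\boldsymbol w'-\boldsymbol w$ or $\boldsymbol w'+\boldsymbol w$ lies in $D$, the bound (7) applies. The factor is thus at most $(\lambda/2)^P+2e^{hN}2^{-N}$. Together with (8), this gives

$$
\Pr[\boldsymbol y\in B]^2\le2^Ne^{hN}(\lambda/2)^{2P}+2e^{2hN}(\lambda/2)^P .
$$

Under (9) the first term tends to zero. So does the second, because $\alpha\log(2/\lambda)>\frac12\log2>2h$ for small $\delta$. The same condition (9) therefore suffices in this setting, and the proof of Theorem 1 is complete. ∎

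### 4.2. Recovery of the Planted Signal

The second finding of [3] concerns approximate message passing, analyzed through its state evolution [11]. Let $z$ be a standard Gaussian and put $I(v,\sigma)=\Pr[\varphi(v+\sigma z)=1]$. State evolution from an uninformed start is the following recursion for the overlap with the teacher:

$$
p_0=0,\qquad p_{k+1}=M\big(\alpha\Psi(p_k)\big), \tag{10}
$$

where

$$
M(r)=\mathbb E\tanh(r+\sqrt r\,z),\qquad \Psi(p)=\mathbb E\left[\frac{(\partial_vI)^2}{I(1-I)}\big(\sqrt p\,z,\sqrt{1-p}\big)\right].
$$

Its fixed points are the stationary points of the replica-symmetric free entropy. The recovery threshold $\alpha_r(\delta)$ is the infimum of the densities at which $p_k\to1$.

**Proposition 3.** *If $\delta\le1$ and $\alpha\le\delta^4e^{\pi^2/\delta^2}/500$, then $p_k\le\delta^2/\pi^2$ for all $k$. Hence $\alpha_r(\delta)\to\infty$ as $\delta\to0$.*

*Proof.* Let $0\le p\le\delta^2/\pi^2$, and set $\sigma^2=1-p$ and $\rho=e^{-\pi^2\sigma^2/(2\delta^2)}$. Then $\rho^2\le e^{1-\pi^2/\delta^2}$. In particular $\rho<1/50$, and (4) gives $|g-1|\le2\rho/(1-\rho)\le2.1\rho$. Since $I=\frac1{2\delta}\int_\delta^{2\delta}g(t)\,dt$,

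$$
\Big|I-\frac12\Big|\le1.05\rho,\qquad|\partial_vI|=\frac{|g(\delta)-g(2\delta)|}{2\delta}\le\frac{2.1\rho}{\delta}.
$$

It follows that $\Psi(p)\le18\rho^2/\delta^2$. Since $\tanh$ is odd, increasing and $1$-Lipschitz, $0\le M(r)\le r$. Therefore

$$
0\le M(\alpha\Psi(p))\le\frac{18e}{500}\,\delta^2<\frac{\delta^2}{\pi^2},
$$

and the recursion (10) never leaves $[0,\delta^2/\pi^2]$. ∎

## Appendix A. Satisfiability for Small $\delta$

We prove Proposition 2. The second moment in [3] is evaluated in the limit $\delta\to0$. To work at a fixed $\delta>0$ we weight the solutions, in the manner of Achlioptas and Peres [12].

Since $\varphi$ is odd, replacing $\boldsymbol x^\mu$ by $y^\mu\boldsymbol x^\mu$ lets us assume that every label is $+1$. Fix $\varepsilon\in(0,1/2)$ with $h<(1-\alpha)\log2$. With this $\varepsilon$ fixed, $\lambda\to1$ as $\delta\to0$.

**The weight.** For any $G\in L^1(\mathbb R)$, the identity $\varphi(t+\delta)=-\varphi(t)$ gives

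$$
2\Big|\int\varphi\,G\Big|\le\|G-G(\cdot+\delta)\|_1\longrightarrow0\qquad(\delta\to0). \tag{A.1}
$$

Set
$$
f(t)=(1+\varphi(t))\Big(1+(c_0+c_1t+c_2t^2)\,\mathbf 1_{|t|\le1}\Big).
$$
We choose the coefficients so that $\mathbb E[z^jf(z)]=\mathbb E z^j$ for $j=0,1,2$, that is,

$$
\sum_{k=0}^2c_k\,\mathbb E\big[(1+\varphi(z))\,z^{j+k}\,\mathbf 1_{|z|\le1}\big]=-\mathbb E[z^j\varphi(z)].
$$

By (A.1), the right-hand sides tend to zero and the matrix tends to the positive definite Gram matrix $(\mathbb E[z^{j+k}\mathbf 1_{|z|\le1}])_{j,k}$. For small $\delta$ the system thus has a solution, and $\eta=\sum_k|c_k|\to0$. Once $\eta<1$, we have $0\le f\le2+2\eta$. Also $f=0$ where $\varphi=-1$.

**Its correlation.** Let $R(p)=\mathbb E f(z)f(z')$, where $z,z'$ are jointly Gaussian, standard, and have correlation $p$. Since $\mathbb Ef=1$, we have $0\le R\le2+2\eta$. By construction, the coefficients of $f$ in the orthonormal Hermite basis satisfy $a_0=1$ and $a_1=a_2=0$. Hence

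$$
R(p)=1+\sum_{k\ge3}a_k^2\,p^k .
$$

By (4), $R(1-\varepsilon)\le(2+2\eta)^2\cdot\frac12\cdot\frac\lambda2$, and this bound tends to $1$. For small $\delta$ and $|p|\le1-\varepsilon$, it follows that

$$
R(p)-1\le\Big(\frac{|p|}{1-\varepsilon}\Big)^3\big(R(1-\varepsilon)-1\big)\le\frac{|p|^3}{8}. \tag{A.2}
$$

Fix any $\delta$ small enough that the above holds and $h+\alpha\log(2+2\eta)<\log2$.

**The second moment.** Let $Z=2^{-N}\sum_{\boldsymbol w}\prod_\mu f(u^\mu(\boldsymbol w))$. Then $\mathbb EZ=1$, and almost surely $Z>0$ implies that a solution exists. Let $p$ be the overlap of two independent uniform vertices. For large $N$ we have $P\le N$. Using (A.2) when $|p|\le1-\varepsilon$ and (3) otherwise,

$$
\mathbb EZ^2=\mathbb E\,R(p)^P\le\mathbb E\,e^{N|p|^3/8}+2e^{hN}2^{-N}(2+2\eta)^P .
$$

The last term tends to zero by the choice of $\delta$. Since $\mathbb Ep^2=1/N$, the variable $e^{N|p|^3/8}$ tends to $1$ in probability. It is also bounded in $L^2$, because

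$$
\mathbb E\,e^{N|p|^3/4}\le\mathbb E\,e^{Np^2/4}=\mathbb E\cosh^N\!\big(z/\sqrt{2N}\big)\le\mathbb E\,e^{z^2/4}=\sqrt2 .
$$

Its expectation therefore tends to $1$. Chebyshev's inequality now gives $\Pr[Z=0]\le\mathbb EZ^2-1\to0$. ∎
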